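# Relative Least General Generalisation without the Single-Use Restriction: Tight Bounds for Function-Free Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract** Muggleton showed that the relative least general generalisation (RLGG) of two Horn clauses is the least general generalisation (lgg) of their most specific inverse linear derivations, provided that the hypothesis is used only once in deriving each example. We remove this proviso and determine what its removal costs. For arbitrary clausal background knowledge which entails neither example, the generalisations are exactly the clauses that subsume an lgg of *branching* inverse derivations. In a finite function-free language this gives a least generalisation.

The main results show that the function-free construction is essentially optimal. Take two constant-free definite examples with at most $n$ variables each, a head predicate of arity $a$ and no background knowledge. Then $n^{2^{n^a}}$ variables suffice, and $n^{2^{n^a-2}}$ can be necessary, even up to logical equivalence. Deciding whether the least generalisation of two function-free clauses covers a third is 3NEXPTIME-complete, and 2NEXPTIME-complete for predicates of arity at most three. When the background, examples and hypotheses are definite, the two problems are complete for 2NEXPTIME and NEXPTIME.

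**Keywords:** Inductive logic programming, least general generalisation, inverse resolution, implication, lower bounds

## 1 Introduction

### 1.1 Inverse resolution and RLGG

Given background knowledge $P$ and examples $C$ and $D$, a cautious learner looks for the least general clause $H$ such that $P\wedge H\models C\wedge D$. Plotkin [13] approached this task by generalising literals, whereas inverse resolution approaches it by running proofs backwards. The main theorem of Muggleton [9, Theorem 10] unites the two approaches in the equation

$$rlgg_P(C,D)=lgg\Big(\bigcup\mathcal V^*(P,C),\ \bigcup\mathcal V^*(P,D)\Big).\tag{1}$$

Here $\bigcup\mathcal V^*(P,C)$ collects all the literals which most specific 'V' operators can add to $C$.

### 1.2 Limits of the single-use theorem

Equation (1) rests on two restrictions.

- **Single use.** The hypothesis enters the derivation of each example once. A recursive clause that must be applied twice is not counted as a generalisation.
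- **Restricted clauses.** The examples are Horn clauses, and the completeness of the 'V' operators is established for strongly generative logic programs.

Under these restrictions generalisation is cheap. With no background knowledge, the right-hand side of (1) has at most $|C|\cdot|D|$ literals. We ask what replaces (1) when the restrictions are dropped, and how large the answer must be.

### 1.3 Results

Theorem 6 extends (1) to arbitrary clauses and any number of uses. With function symbols it gives a chain of finite clauses, which need not terminate. In a finite function-free language it gives a single least generalisation. Theorem 9 is the function-free counterpart for definite clauses, where a finite set of generalisations replaces the least one.

Figure 1 summarises the main results, which are Theorems 11, 12, 15 and 16.

| Hypotheses | Clauses needed | Variables per clause | Coverage, arity $\le3$ | Coverage, any arity |
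|---|---|---|---|---|
| Single use [9, 13] | 1 | at most $n^2$ | in NP | in NP |
| Definite, any number of uses | $(L-2)!$ to $(L!)^2$ | $n^{L-1}$ to $n^{2L}$ | NEXPTIME-complete | 2NEXPTIME-complete |
| Arbitrary, any number of uses | 1 | $n^{2^{L-2}}$ to $n^{2^{L}}$ | 2NEXPTIME-complete | 3NEXPTIME-complete |

Figure 1: Worst cases for two function-free, constant-free definite examples and empty background. Each example has at most $n$ variables, the head predicate has arity $a$, and $L=n^a$.

The growth is visible in very small cases. We exhibit two definite clauses, with two variables each, twelve and six literals, and predicates of arity at most three, whose least generalisation needs at least $2^{64}$ variables.

## 2 Past and present research

Yamamoto [15] showed that generalising from one bottom clause is complete exactly for Plotkin's relative subsumption. A method which allows repeated use must therefore go beyond one saturation of each example.

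Idestam-Almquist [7] did this by *or-introduction*, which replaces a clause by its two extensions with a complementary pair of literals. Muggleton and Page [11] studied self-saturation for the same purpose. Muggleton and De Raedt [10] observed that a least Horn generalisation under implication need not exist.

The closest earlier result is due to Nienhuys-Cheng and de Wolf [12]. They proved that a finite set of clauses containing a non-tautologous function-free clause has a computable least generalisation under implication. They extended this to backgrounds consisting of function-free ground literals. They also showed that existence can fail for other function-free backgrounds when hypotheses may contain function symbols. Cerna and Kutsia [4] survey later work.

The construction in Section 4 is a direct combination of these ideas with semantic trees [8] and Plotkin's lgg. The principal contribution of this paper is the proof that it cannot be substantially improved. We know of no earlier superpolynomial lower bound on the least generalisation of two function-free clauses, nor of a completeness result for its coverage problem.

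Three earlier ideas inform the lower bounds. Willard [14] and ten Cate and Dalmau [3] encoded tilings in products of explicitly listed structures, obtaining hardness at the first exponential level. Barceló, Reutter and Libkin [1] gained a further exponential for regular expressions by intersecting over all values of parameters. Gottlob and Papadimitriou [6] showed how one function-free rule can do the work of a whole program.

## 3 Theoretical foundations

Logical terminology is collected in Appendix A. We fix a countable vocabulary containing the symbols of the examples and of the finite clausal theory $P$. Hypotheses are clauses over this vocabulary. Throughout, $P$ is assumed to entail neither of the two examples being generalised.

**Definition 1** *A clause $H$ is a generalisation of $C$ and $D$ if $P\wedge H\models C\wedge D$. It is least if $P\wedge H'\models H$ for every generalisation $H'$.*

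**Definition 2** *A set of definite generalisations is complete if every definite generalisation, together with $P$, entails one of its members.*

**Definition 3** *The coverage problem asks, given function-free $P$, $C$, $D$ and $E$, whether $P\wedge H\models E$ for every generalisation $H$ of $C$ and $D$ over the symbols of the input. In the definite coverage problem, $P$, $C$ and $D$ are definite and $H$ ranges over definite generalisations.*

For a clause $C$, let $\sigma$ replace its variables by distinct new constants. If $C$ is ground, one new constant is introduced anyway. Different clauses receive different new constants. The *universe* of $C$ consists of the ground terms over the vocabulary and its own new constants.

**Definition 4** *A countermodel of $C$ is a Herbrand model of $P$, over the universe of $C$, in which $C\sigma$ is false.*

Since a satisfiable set of clauses has a Herbrand model,

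$$P\wedge H\models C\quad\text{if and only if}\quad H\text{ is false in every countermodel of }C.\tag{2}$$

## 4 Branching inverse derivations

### 4.1 The function $\mathcal B^k$

A 'V' operator recovers one parent of a resolvent when the other lies in $P$. If the hypothesis is used repeatedly, both parents may depend on it. We therefore split a clause $S$ into both parents, $S\cup\{A\}$ and $S\cup\{\neg A\}$.

Call a ground clause *open* if it is not a tautology and no clause of $P$ subsumes it. List the ground atoms over the universe of $C$ as $A_1,A_2,\ldots$, and define

$$\begin{aligned}
\mathcal B^0(P,C)&=\{C\sigma\},\\
\mathcal B^k(P,C)&=\{S\cup\{l\}:\ S\in\mathcal B^{k-1}(P,C),\ l\in\{A_k,\neg A_k\},\ S\cup\{l\}\text{ is open}\}.
\end{aligned}$$

If the list is finite, the sequence stays constant after its last atom.

**Theorem 5 Completeness of $\mathcal B^k$.** *$P\wedge H\models C$ if and only if, for some $k$, $H$ subsumes every member of $\mathcal B^k(P,C)$.*

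**Proof.** Given a countermodel, choose at each step the literal which is false in it. Every clause obtained is false in a model of $P$, and so is open. If $H$ subsumes the clause at level $k$, then $H$ is false in the countermodel. By (2) this proves sufficiency.

Conversely, suppose that each level has a member which $H$ does not subsume. The predecessor of such a member has the same property, so König's lemma gives an infinite branch of them. Its union contains exactly one literal of each complementary pair. Take the interpretation in which all these literals are false. A false ground instance of $H$, or of a clause of $P$, would be contained in a member of the branch, which is impossible. The interpretation is therefore a countermodel satisfying $H$. □

### 4.2 Lgg of branching inverse derivations

**Theorem 6 Unrestricted generalisation as an lgg.** *Let $P$ be a finite clausal theory entailing neither $C$ nor $D$, and put*

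$$G_k=lgg\big(\mathcal B^k(P,C)\cup\mathcal B^k(P,D)\big).$$

*A clause is a generalisation of $C$ and $D$ if and only if it subsumes some $G_k$, and each $G_k$ subsumes $G_{k+1}$.*

*Suppose further that the vocabulary is finite and function-free, with at most $n$ terms and $L$ ground atoms over each of the two universes. Then $G_L$ is a least generalisation, and every generalisation subsumes it. It has at most $n^{2^{L+1}}$ distinct terms and $L^{2^{L+1}}$ literals.*

**Proof.** Both examples have countermodels, so both sets are non-empty. Their new constants are disjoint, so none survives in $G_k$.

A clause subsumes $G_k$ exactly when it subsumes every member of both sets. This property passes from level $k$ to level $k+1$. The first statement now follows from Theorem 5.

In the finite case the chain is constant from $G_L$ on. This clause is the lgg of at most $2^{L+1}$ clauses, each with at most $n$ terms and $L$ literals. □

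A most specific 'V' operation is a split in which one side is not open. Indeed, suppose that $K\in P$ and $(K-\{l\})\theta\subseteq S$, with $l\theta$ ground. An open extension of $S$ which decides the atom of $l\theta$ must contain $\neg l\theta$.

For strongly generative $P$ it follows by induction that each literal of $\bigcup\mathcal V^*(P,C)\sigma$ belongs to all members of $\mathcal B^k(P,C)$ once $k$ is large. Thus (1) uses literals on which all branches agree, while Theorem 6 also uses those on which they differ. As with (1), the result need not be a Horn clause.

**Example 7** *Let $P=\{e(a,b),\ e(b,c)\}$ and $C=(h(c)\leftarrow h(a))$. The 'V' operators produce*

$$h(c)\leftarrow h(a),e(a,b),e(b,c).$$

*The clause $H=(h(Y)\leftarrow h(X),e(X,Y))$ does not subsume this. After a split on $h(b)$, it subsumes the side with $h(b)$ in the head by $\{X/a,Y/b\}$, and the other side by $\{X/b,Y/c\}$. Hence $P\wedge H\models C$.*

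In the usual learning situation nothing is gained by enlarging the vocabulary. For empty $P$ the following is a case of Gottlob's lemma [5].

**Corollary 8 Additional symbols.** *Let $P$ be a function-free, weakly generative logic program. Let $C$ be a function-free definite clause, not entailed by $P$, whose head predicate $h$ heads no clause of $P$. If $P\wedge H\models C$, where $H$ is over any vocabulary, then $H$ uses only symbols of $P$ and $C$, and all its head atoms have predicate $h$.*

**Proof.** Add the symbols of $H$ to the vocabulary. The least Herbrand model of $P$ and the body of $C\sigma$ is a countermodel. Its true atoms use only symbols of $P$ and $C\sigma$, and by (2) every body atom of $H$ has an instance among them.

The interpretation in which only the head of $C\sigma$ is false is also a countermodel. So this head is an instance of every head atom of $H$. □

### 4.3 Definite hypotheses

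**Theorem 9 Definite generalisations as lggs.** *In the finite function-free case of Theorem 6, let $P$, $C$ and $D$ be definite. There is a complete set of at most $(L!)^2$ definite generalisations. Each is the lgg of at most $2L$ ground clauses and has at most $n^{2L}$ distinct terms.*

**Proof.** For a sequence of ground atoms $F_1,\ldots,F_r$, let $I_j$ be the least Herbrand model of $P$, the body of $C\sigma$ and $F_1,\ldots,F_j$. Call the sequence a *run* if $F_j\notin I_{j-1}$ for all $j$ and the head of $C\sigma$ lies in $I_r-I_{r-1}$. Its clauses are $F_j\leftarrow I_{j-1}$. A run repeats no atom and is not a prefix of another run, so there are at most $L!$ runs.

If $H$ subsumes all the clauses of a run, then $P\wedge H\models C$. Conversely, let $H$ be definite with $P\wedge H\models C$. While $I_{j-1}$ omits the head of $C\sigma$, it is a countermodel, so some ground instance of $H$ is false in it. Take the head of this instance as $F_j$. This produces a run all of whose clauses $H$ subsumes.

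For each run of $C$ and run of $D$ in which all the $F_j$ have the same predicate, form the lgg of all their clauses. These lggs are definite generalisations, and every definite generalisation subsumes one of them. □

## 5 The size of generalisations

### 5.1 Two examples

In this section, and in the reductions of Section 6, $P$ is empty. The examples are function-free, constant-free definite clauses with a common head predicate $h$ of arity $a\ge1$. The other predicates are called *auxiliary*.

We regard a countermodel as a structure on the variables of the example. It is *plain* if its true auxiliary atoms are exactly those in the body. By Corollary 8 and (2), a clause implies an example exactly when it has no constants or function symbols, has only $h$-atoms in its head, and is false in every plain countermodel.

For $n\ge2$, let $C_{n,a}$ have the variables $[n]=\{0,\ldots,n-1\}$. Its head is $h(0,\ldots,0)$ and its body consists of

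$$\begin{gathered}
h(1,\ldots,1),\qquad zero(0),\qquad succ(i,i+1)\quad(i<n-1),\\
pos(1,i,i),\quad pos(0,i,1),\quad neg(0,i,i),\quad neg(1,i,0)\qquad(i<n).
\end{gathered}$$

Let $D_a$ be the following clause in the variables $p$ and $q$:

$$h(q,\ldots,q)\leftarrow h(p,\ldots,p),\ zero(p),\ succ(p,p),\ pos(p,p,p),\ neg(p,p,q).$$

The two clauses have $5n+2$ and $6$ literals. The first allows a generalisation to read the truth table of $h$ and compute with it. The second prevents a generalisation from abbreviating that computation by case analysis of its own.

**Lemma 10 Defining functions.** *For every $\varphi:[n]^k\to[n]$ there is a conjunction $\Delta_\varphi(\bar x,z)$ of atoms in $zero$, $succ$ and $pos$, with further variables, which for given $\bar x,z$ is satisfiable in a plain countermodel of $C_{n,a}$ exactly when $z=\varphi(\bar x)$.*

**Proof.** With $zero$ and $succ$ a variable can be forced to take any chosen value. We write such values directly as arguments.

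On bits, $pos(u,v,y)$ says that $y$ is the truth value of $u\to v$. Implication and $0$ generate all Boolean functions. The conjunction $pos(u,x,y),pos(u,x',y)$, with $y$ new, says that $u$ is a bit and that $u=1$ implies $x=x'$.

For each $\bar c\in[n]^k$, introduce a bit which implies $\bar x=\bar c$ and $z=\varphi(\bar c)$. Then require the disjunction of these bits to be $1$. □

### 5.2 Arbitrary hypotheses

**Theorem 11 Size of the least generalisation.** *With empty background, two function-free, constant-free definite examples with at most $n$ variables each and a common head predicate of arity $a$ have a least generalisation with at most $n^{2^{n^a}}$ variables. Every least generalisation of $C_{n,a}$ and $D_a$ has at least $n^{2^{n^a-2}}$ variables.*

**Proof.** Each example has at most $2^{n^a-1}$ plain countermodels. To each of them associate the ground clause whose body lists the true atoms and whose head lists the false $h$-atoms. The generalisations are the clauses which subsume all of these. Their lgg gives the upper bound.

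For the lower bound, call a tuple in $[n]^a$ *free* if it is neither $(0,\ldots,0)$ nor $(1,\ldots,1)$. Let $W$ be the set of truth assignments to the free tuples, so that $|W|=2^{n^a-2}$. Each $w\in W$ determines a plain countermodel $C_w$ of $C_{n,a}$.

For a free tuple $c$, let $T_c(u_c)$ be the following conjunction, with its own variables $\bar y,\bar y'$:

$$h(\bar y)\wedge\neg h(\bar y')\wedge\bigwedge_{i\le a}\big(pos(u_c,c_i,y_i)\wedge neg(u_c,c_i,y'_i)\big).$$

If $u_c=1$, then $\bar y=c$ and $\bar y'=(0,\ldots,0)$. If $u_c=0$, then $\bar y=(1,\ldots,1)$ and $\bar y'=c$. So $T_c(u_c)$ is satisfiable in $C_w$ exactly when $u_c=w(c)$.

For $\varphi:W\to[n]$, extended arbitrarily to arguments other than bits, let $\Gamma_\varphi$ be the clause which negates

$$\Delta_\varphi(\bar u,z)\wedge\bigwedge_c T_c(u_c).$$

This clause is false in each $C_w$, and every assignment falsifying it there has $z=\varphi(w)$. It subsumes $D_a$, by sending the variables $y'_i$ to $q$ and all others to $p$. Hence $\Gamma_\varphi$ is a generalisation.

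Now let $H$ be any least generalisation. For each $w$ choose an assignment $\theta_w$ falsifying $H$ in $C_w$. Choose also $\theta$ falsifying $H$ in the plain countermodel of $D_a$ in which $h$ holds exactly when its first argument is $p$. Define a structure $M$ on the variables of $H$ as follows.

- The true auxiliary atoms are those in the body of $H$.
- If $\theta(X_1)=p$, then $h(\bar X)$ is true exactly when $h(\theta_w\bar X)$ is true in $C_w$ for every $w$.
- If $\theta(X_1)=q$, then $h(\bar X)$ is false exactly when $h(\theta_w\bar X)$ is false in $C_w$ for every $w$.

The $h$-atoms in the body of $H$ fall under the second case and are true. Those in the head fall under the third case and are false. So $H$ is false in $M$. Since $\Gamma_\varphi\models H$, some assignment $\rho_\varphi$ falsifies $\Gamma_\varphi$ in $M$.

We claim that $\theta_w\circ\rho_\varphi$ falsifies $\Gamma_\varphi$ in $C_w$. Auxiliary atoms true in $M$ are preserved by $\theta_w$ and by $\theta$. In each $T_c$, the element $\rho_\varphi(y_1)$ is the third argument of a true $pos$-atom, so $\theta$ sends it to $p$. By the second case, the truth of $h(\rho_\varphi\bar y)$ passes to $C_w$. Likewise $\rho_\varphi(y'_1)$ is the third argument of a true $neg$-atom, so $\theta$ sends it to $q$. By the third case, the falsity of $h(\rho_\varphi\bar y')$ passes to $C_w$. This proves the claim.

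It follows that $\theta_w(\rho_\varphi(z))=\varphi(w)$ for all $w$. The $n^{|W|}$ variables $\rho_\varphi(z)$ of $H$ are therefore distinct. □

For $n=2$ the examples have length $O(a)$ and the lower bound is $2^{2^{2^a-2}}$. Taking $a=3$ gives the value $2^{64}$ quoted in the introduction.

### 5.3 Definite hypotheses

**Theorem 12 Size of a complete set.** *Put $L=n^a$. For examples as in Theorem 11 there is a complete set of at most $(L!)^2$ definite generalisations, with at most $n^{2L}$ variables each. Every complete set for $C_{n,a}$ and $D_a$ has at least $(L-2)!$ members with at least $n^{L-1}$ variables each.*

**Proof.** With empty background a run ends with the head of the example. So the proof of Theorem 9 uses only runs of $h$-atoms, which gives the upper bounds.

Let $\pi=(c_0,\ldots,c_{L-1})$ be an ordering of $[n]^a$ which begins with $(1,\ldots,1)$ and ends with $(0,\ldots,0)$. Let $\Gamma_\pi$ have head $h(\bar y)$ and a body containing:

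- the atoms $h(\bar x)$ and $pos(1,x_1,x_1)$;
- conjunctions from Lemma 10 saying that $\bar y'$ follows $\bar x$ in $\pi$, where $c_{L-1}$ follows itself;
- the atoms $neg(0,y'_i,y_i)$ for $i\le a$;
- $\Delta_\varphi(\bar x,z_\varphi)$ for every $\varphi:[n]^a\to[n]$.

In every countermodel of $C_{n,a}$, $h$ is true at some $c_j$ and false at $c_{j+1}$. Also $\Gamma_\pi$ subsumes $D_a$. So $\Gamma_\pi$ is a definite generalisation, and it implies some member $H$ of the complete set.

Choose $\theta$ as in the preceding proof. On the variables of $H$, make true the body atoms of $H$ and all atoms $h(\bar X)$ with $\theta(X_1)=q$ except the head of $H$. Make all other atoms false. Then $H$ is false, so some $\rho$ falsifies $\Gamma_\pi$. As before, $\theta(\rho x_1)=p$ and $\theta(\rho y_1)=q$. Hence $h(\rho\bar x)$ is a body atom of $H$ and $h(\rho\bar y)$ is its head. That is, $\Gamma_\pi$ subsumes $H$ by $\rho$.

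For $j\le L-2$, let $\theta_j$ falsify $H$ in the plain countermodel where $h$ holds exactly at $c_0,\ldots,c_j$. Then $\theta_j\circ\rho$ falsifies $\Gamma_\pi$. So $\theta_j$ sends $\rho\bar x$ to $c_j$, the head of $H$ to $h(c_{j+1})$, and $\rho z_\varphi$ to $\varphi(c_j)$. The last fact gives $n^{L-1}$ distinct variables of $H$.

Suppose that the same $H$ served two orderings which agree up to $c_j$ and differ at $c_{j+1}$. One assignment $\theta_j$ would then send its head to two different atoms. Thus the $(L-2)!$ orderings need different members. □

## 6 The complexity of coverage

A large clause might still have a compact representation from which its consequences are easily read. In this section we show that coverage is hard whatever representation is used.

### 6.1 Tilings in a Boolean algebra

A *tile system* is a finite set of tiles with horizontal and vertical compatibility relations. We use the following consequence of [2, Theorem 6.1.2]. Let a language be accepted in nondeterministic time $T$. There are a tile system and a polynomial-time map from inputs $x$ to rows of $|x|$ tiles such that, for every $K$ exceeding a fixed polynomial in $T(|x|)+|x|$, the input is accepted exactly when the $K\times K$ torus has a tiling whose first row begins with the given row.

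A *system* is a finite set of clauses whose variables range over the subsets of a finite non-empty set $W$. Arguments of relations are Boolean terms, and a clause may carry a *guard* consisting of Boolean equations. An *instance* of a clause is given by values which satisfy its guard. A *model over $W$* is a truth assignment to the atoms $R(\bar z)$, for subsets $\bar z$, which satisfies every instance. We identify subsets with their characteristic functions, so terms and guards are evaluated separately at each $w\in W$.

Subsets $g_1,\ldots,g_r$, with $r\ge1$, are *independent* if all their $2^r$ minterms are non-empty. Their *order facts* are $First(g_1)$, $Last(g_r)$ and $Next(g_j,g_{j+1})$ for $j<r$.

**Lemma 13 Tiling system.** *From a tile system and an initial row one can construct, in polynomial time, a system $\Phi$ with boundedly many variables per clause, which is satisfied by making all relations empty. For independent $g_1,\ldots,g_r\subseteq W$, with $K=2^{2^r}$ at least the length of the row, the following hold.*

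1. *If a model of $\Phi$ contains the order facts, then the $K\times K$ torus has a tiling with the given initial row.*
2. *If there is such a tiling, then $\Phi$ has a model whose true atoms in $First$, $Next$ and $Last$ are exactly the order facts.*

**Proof.** Begin with the definite clauses

$$\begin{aligned}
In(z,1,0)&\leftarrow First(z)\\
Out(z,\,u\wedge\neg z,\,v)&\leftarrow In(z,u,v)\\
Out(z,\,u\wedge z,\,v\vee(u\wedge\neg z))&\leftarrow In(z,u,v)\\
In(z',u,v)&\leftarrow Out(z,u,v),Next(z,z')\\
Succ(1,0)&\leftarrow First(z)\\
Succ(x,\,(x\wedge\neg v)\vee u)&\leftarrow Succ(x',x),Out(z,u,v),Last(z)\quad[v\le x,\ u\wedge x=0]\\
At_0(0)&\leftarrow First(z)\\
At_{j+1}(x')&\leftarrow At_j(x),Succ(x,x'),
\end{aligned}$$

with one relation $At_j$ for each place in the initial row.

Consider their least model containing the order facts. Order the minterms lexicographically. Induction along $g_1,\ldots,g_r$ shows that $Out(g_r,u,v)$ holds exactly when $u$ is a minterm and $v$ is the union of the earlier ones.

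Read a union of minterms as a binary numeral, with the earliest minterm least significant. The guarded clause finds the lowest zero digit, sets it and clears the digits below it. Thus $Succ$ is the cyclic successor relation on $K$ numerals, and $At_j$ holds of the numeral $j$.

Now add a relation $Tile_d$ for each tile $d$, and the clause

$$\bigvee_d Tile_d(x,y)\leftarrow Succ(x,x'),Succ(y,y').$$

Add $Tile_d(x,0)\leftarrow At_j(x)$ when $d$ is in place $j$ of the initial row. Add $\leftarrow Tile_d(x,y),Tile_e(x',y),Succ(x,x')$ for horizontally incompatible $d,e$, and the corresponding vertical clauses.

A tiling extends the least model to a model of $\Phi$. Conversely, a model containing the order facts contains the least model. Choosing a true tile at each pair of numerals, and the prescribed one in the initial row, gives a tiling. Finally, every clause has a body atom, so the empty relations satisfy $\Phi$. □

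A long clause of a system can be split into clauses of at most three literals, by the usual introduction of new relations on its variables. The models of the old system are exactly the restrictions of models of the new one. We do this without further mention.

### 6.2 From systems to examples

Both reductions use one construction. Its ingredients are as follows.

- A system $\Psi$, with at most three literals per clause, which has a model over every $W$.
- Ternary *link* predicates $\ell$. Each has a sign, a position $i\le a$ and two tables $C_\ell$, $E_\ell$ of pairs of variables.
- A head $h$-atom and one body $h$-atom for each of $C$ and $E$.
- A *colouring* of the $a$-tuples of variables of $E$ as true or false, under which the body tuple is true and the head tuple false.
- A list of *boxes* covering all these tuples. A box is a product $B_1\times\cdots\times B_a$ on which the colouring is constant.

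For each clause $\kappa$ of $\Psi$ there is an auxiliary predicate $r_\kappa$, with one argument for each literal. The three clauses are defined as follows.

**Clause $C$.** Suppose that $\kappa$ has atoms $R_1(\bar\tau_1),\ldots,R_k(\bar\tau_k)$. For every assignment $b$ of bits to its variables which satisfies its guard, the body contains

$$r_\kappa(y_{R_1,\bar\tau_1(b)},\ldots,y_{R_k,\bar\tau_k(b)}).$$

It also contains $\ell(s,x,y)$ for each $(x,y)\in C_\ell$.

**Clause $D$.** The head is $h(q_1,\ldots,q_a)$. The body contains $h(p_1,\ldots,p_a)$ and all atoms $r_\kappa(*,\ldots,*)$. For a link of position $i$ it contains $\ell(s,p_i,*)$ if the link is positive, and $\ell(s,q_i,*)$ if it is negative.

**Clause $E$.** Two variables $t$ and $f$ stand for the truth values. The body contains $r_\kappa(*,\ldots,*)$ and every $r_\kappa$-atom over $\{t,f\}$ whose truth values satisfy $\kappa$. It contains $\ell(s,x,y)$ for each $(x,y)\in E_\ell$. Finally, there is a variable $s_{B,B'}$ for each pair of boxes of the same colour. For a link of position $i$, the body contains $\ell(s_{B,B'},x,*)$ for all $x\in B_i$ if the link is positive, and for all $x\in B'_i$ if it is negative.

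All the arguments here, including $s$ and $*$, are variables. Let $E_0$ be the plain countermodel of $E$ given by the colouring.

Given $W$, take a variable $Y_A$ for each atom $A$ of $\Psi$ over $W$. Let $Q_W$ consist of the atoms $r_\kappa(Y_{A_1},\ldots,Y_{A_k})$, one for each instance of each $\kappa$. For any $w\in W$, the substitution

$$Y_{R(\bar z)}\mapsto y_{R,\bar z(w)}\tag{3}$$

maps $Q_W$ into the body of $C$.

**Lemma 14 Properties of the construction.**

1. *A clause which implies $D$ implies $E$ if and only if it is false in $E_0$.*
2. *Let the body of $\Gamma$ contain $Q_W$ and $h(\bar X)$, and let its head contain $h(\bar X')$. Suppose that, for one variable $\xi$ and every $i$, the body contains a positive link $\ell(\xi,X_i,\cdot)$ and a negative link $\ell'(\xi,X'_i,\cdot)$ of position $i$. Then every assignment falsifying $\Gamma$ in $E_0$ sends $\xi$ to $s$. For each such assignment, $\Psi$ has a model in which $A$ is true whenever $Y_A$ is sent to $t$, and false whenever $Y_A$ is sent to $f$.*
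3. *Let $\theta$ falsify $H$ in a plain countermodel of $D$, and let $\theta_w$, for $w\in W$, falsify $H$ in plain countermodels of $C$. Say that $X$ encodes $R(\bar z)$ if $\theta_w(X)=y_{R,\bar z(w)}$ for all $w$. Given a model of $\Psi$, send each $X$ with $\theta(X)=*$ to the truth value of the atom it encodes, or to $f$ if it encodes none. Then all $r_\kappa$-atoms of $H$ become true in $E_0$.*

**Proof.** For part 1, necessity follows from (2). For sufficiency, let $H$ imply $D$ and be false in $E_0$, and let $J$ be a plain countermodel of $E$ other than $E_0$.

Some tuple has a value in $J$ which differs from its colour. Pair it with the body tuple of $E$ if its colour is true, and with the head tuple otherwise. We obtain two tuples of the same colour, one true in $J$ and one false in $J$. Let them lie in boxes $B$ and $B'$ respectively. Send $\bar p$ to the first, $\bar q$ to the second, $s$ to $s_{B,B'}$ and $*$ to $*$. This falsifies $D$ in $J$, so $H$ is false in $J$ as well.

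For part 2, suppose that $\xi$ is sent to $s_{B,B'}$. Then $\bar X$ is sent into $B$ and $\bar X'$ into $B'$. These tuples have the same value in $E_0$, which is a contradiction. So $\xi$ is sent to $s$.

Each atom of $Q_W$ is sent either to a satisfying tuple over $\{t,f\}$ or to $(*,\ldots,*)$. Give every $A$ whose variable is sent outside $\{t,f\}$ its value in one fixed model of $\Psi$. Every instance is then satisfied.

For part 3, the arguments of an $r_\kappa$-atom have $\theta$-value $*$. For each $w$, their $\theta_w$-values come from an assignment of bits satisfying the guard of $\kappa$. Together these assignments form an instance of $\kappa$ over $W$, whose atoms the arguments encode. The model satisfies this instance. □

### 6.3 Arbitrary hypotheses

**Theorem 15 Complexity of coverage.** *The coverage problem is 3NEXPTIME-complete. For any fixed bound of at least three on the arity, it is 2NEXPTIME-complete. Hardness holds under polynomial-time reductions, with empty background and definite, constant-free $C$, $D$ and $E$.*

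**Proof.** Let $L$ bound the length of the input and the number of ground atoms over each of the three universes. It can be taken exponential in the input length, and polynomial if the arity is bounded. Construct $G_L$ and guess a substitution from it into each member of $\mathcal B^L(P,E)$. By Theorems 5 and 6 this decides coverage, in nondeterministic time $2^{2^{O(L)}}$.

*The reduction.* For parameters $m$ and $a$, call the elements of $[m]^a$ *cells*. Let $W$ be the set of truth assignments to the cells, and put $g_c=\{w:w(c)=1\}$. These $r=m^a$ sets are independent.

Obtain $\Psi$ from $\Phi$ by adding, for positions $i$ and digits $j$ (with $j<m-1$ in the last line),

$$\begin{aligned}
Dig_{i,j}(z)&\leftarrow Low_{i,j}(z),Up_{i,j}(z)\\
Same_i(z,z')&\leftarrow Dig_{i,j}(z),Dig_{i,j}(z')\\
First(z)&\leftarrow\textstyle\bigwedge_i Dig_{i,0}(z)\\
Last(z)&\leftarrow\textstyle\bigwedge_i Dig_{i,m-1}(z)\\
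Next(z,z')&\leftarrow\textstyle\bigwedge_{k<i}Same_k(z,z'),\ Dig_{i,j}(z),\ Dig_{i,j+1}(z'),\ \bigwedge_{k>i}\big(Dig_{k,m-1}(z),Dig_{k,0}(z')\big).
\end{aligned}$$

The empty relations satisfy $\Psi$. If each $Dig_{i,j}$ holds exactly of the $g_c$ with $c_i=j$, then these clauses derive exactly the order facts of the $g_c$, taken lexicographically.

The clause $C$ has variables $x_0,\ldots,x_{m-1}$, and we identify the cell $c$ with $(x_{c_1},\ldots,x_{c_a})$. Its body atom is $h(o^+,\ldots,o^+)$ and its head is $h(o^-,\ldots,o^-)$.

The clause $E$ has variables $\alpha^\pm_i$, $\beta^\pm_i$ and $\gamma$. Its body atom is $h(\bar\alpha^+)$ and its head is $h(\bar\alpha^-)$.

The links $\ell^\pm_{i,j}$, of sign $\pm$ and position $i$, have the tables

$$\begin{aligned}
C_{\ell^+_{i,j}}&=\{(x_j,y_{Low_{i,j},1}),\ (o^+,y_{Low_{i,j},0})\},\\
C_{\ell^-_{i,j}}&=\{(x_j,y_{Up_{i,j},0}),\ (o^-,y_{Up_{i,j},1})\},\\
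E_{\ell^\pm_{i,j}}&=\{(\alpha^\pm_i,t),\ (\beta^\pm_i,t),\ (\beta^\pm_i,f)\}.
\end{aligned}$$

Call $\alpha^-_i$, $\beta^-_i$ and $\gamma$ *negative*, and all other variables of $E$ *positive*. For a sign $\epsilon$, a tuple is *$\epsilon$-regular* if its $i$th entry is $\alpha^\epsilon_i$ or $\beta^\epsilon_i$ for every $i$. Colour a tuple true exactly when its first entry is positive, but reverse the colour of every regular tuple containing a $\beta$.

For each $\epsilon$ use the following boxes:

- the singleton $\{\bar\alpha^\epsilon\}$;
- for each $i$, the $\epsilon$-regular tuples with $i$th entry $\beta^\epsilon_i$;
- for each $i$, the tuples whose first entry has sign $\epsilon$ and whose $i$th entry is neither $\alpha^\epsilon_i$ nor $\beta^\epsilon_i$.

The three clauses are constructed in time polynomial in $m$, $a$ and the size of $\Phi$. We show that $E$ is covered exactly when the torus of side $K=2^{2^r}$ has the required tiling.

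*Coverage gives a tiling.* Let $\Gamma$ have $Q_W$ in its body. For each cell $c$, give it the body atom $h(\bar X^+_c)$ and the head atom $h(\bar X^-_c)$. For each $c$ and $i$, give it the body atoms

$$\ell^+_{i,c_i}(\xi,X^+_{c,i},Y_{Low_{i,c_i}(g_c)}),\qquad \ell^-_{i,c_i}(\xi,X^-_{c,i},Y_{Up_{i,c_i}(g_c)}).$$

Then $\Gamma$ subsumes $D$. In a plain countermodel of $C$, let $w$ be the truth table of $h$ on the cells. Apply (3) and send $\xi$ to $s$. If $w(c)=1$, send $\bar X^+_c$ to $c$ and $\bar X^-_c$ to $(o^-,\ldots,o^-)$. Otherwise send $\bar X^+_c$ to $(o^+,\ldots,o^+)$ and $\bar X^-_c$ to $c$. This falsifies $\Gamma$, so $\Gamma$ is a generalisation.

If $E$ is covered, some assignment falsifies $\Gamma$ in $E_0$. By Lemma 14(2) it sends $\xi$ to $s$, so it sends each $\bar X^\epsilon_c$ to an $\epsilon$-regular tuple. The required truth value forces this tuple to be $\bar\alpha^\epsilon$, and so the linked variables are sent to $t$. Hence $\Psi$ has a model containing every $Low_{i,c_i}(g_c)$ and $Up_{i,c_i}(g_c)$. That model contains the order facts, and Lemma 13 gives a tiling.

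*A tiling gives coverage.* Let $Low_{i,j}(z)$ hold when $z\subseteq g_c$ for some $c$ with $c_i=j$. Let $Up_{i,j}(z)$ hold when $z\supseteq g_c$ for some such $c$. Since $g_{c'}\subseteq g_c$ implies $c'=c$, both hold exactly of the $g_c$ with $c_i=j$. By Lemma 13 these relations extend to a model of $\Psi$.

For $w\in W$, let $C_w$ be the plain countermodel in which $h$ holds exactly at:

- the tuple $(o^+,\ldots,o^+)$;
- the cells $c$ with $w(c)=1$;
- the tuples over $\{x_0,\ldots,x_{m-1},o^-\}$ which contain both $o^-$ and some $x_j$.

Let $H$ be any generalisation, and let $\theta_w$ falsify it in $C_w$. Let $\theta$ falsify it in the plain countermodel of $D$ in which $h$ is false exactly when its first argument is among the $q_i$.

Say that a variable $X$ has *type* $(+,i)$ if $\theta(X)=p_i$, and type $(-,i)$ if $\theta(X)=q_i$. A variable of type $(\epsilon,i)$ is *uniform* if there is one $j$ such that $\theta_w(X)\in\{x_j,o^\epsilon\}$ for all $w$. A body $h$-atom is *uniform* if its $i$th argument is uniform of type $(+,i)$ for every $i$. Uniform head atoms are defined in the same way with types $(-,i)$.

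Assign values in $E_0$ as follows.

- Variables with $\theta$-value $s$ go to $s$. Those with $\theta$-value $*$ are treated as in Lemma 14(3).
- A uniform variable of type $(\epsilon,i)$ goes to $\alpha^\epsilon_i$ if it occurs in a uniform atom, and to $\beta^\epsilon_i$ otherwise.
- A non-uniform variable goes to $s$ if its type is $(+,i)$, and to $\gamma$ if its type is $(-,i)$.

By the choice of $\theta$, the image of a body $h$-atom has a positive first entry. If that image is regular, the atom is uniform, so the image is $\bar\alpha^+$. In either case it is true. In the same way every head atom becomes false. The $r_\kappa$-atoms are true by Lemma 14(3).

It remains to check the links. In a body atom $\ell^+_{i,j}(\xi,X,Y)$, the variable $\xi$ goes to $s$ and $X$ is uniform of type $(+,i)$. The variable $Y$ encodes $Low_{i,j}(z)$, where $z=\{w:\theta_w(X)=x_j\}$. If $X$ goes to $\beta^+_i$, the link is true.

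Otherwise $X$ is the $i$th argument of a uniform body atom. Choose a cell $c$ with $c_i=j$ such that, for each $k$, the $k$th argument of this atom takes only the values $x_{c_k}$ and $o^+$. For $w\in z$, the image of the atom is true in $C_w$, contains $x_j$ and does not contain $o^-$. It must therefore be $h(c)$, with $w(c)=1$. Hence $z\subseteq g_c$, so $Y$ goes to $t$ and the link is true.

In a body atom $\ell^-_{i,j}(\xi,X,Y)$, the variable $Y$ encodes $Up_{i,j}(z)$, where $z=\{w:\theta_w(X)=o^-\}$. Again only the case in which $X$ goes to $\alpha^-_i$ needs attention. Choose $c$ in the same way from a uniform head atom containing $X$. For $w\notin z$, the image of this atom is false in $C_w$, contains $x_j$, and has all its entries among the $x_k$ and $o^-$. It must be $h(c)$, with $w(c)=0$. Hence $z\supseteq g_c$ and $Y$ goes to $t$.

Thus $H$ is false in $E_0$, and $H\models E$ by Lemma 14(1).

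*The parameters.* With $m=2$ and $a$ a sufficiently large polynomial in the input length, $K$ exceeds any given triply exponential bound. With $a=1$ and $m$ a sufficiently large polynomial, $K$ exceeds any given doubly exponential bound, and every predicate of $C$, $D$ and $E$ has arity at most three. □

### 6.4 Definite hypotheses

**Theorem 16 Complexity of definite coverage.** *The definite coverage problem is 2NEXPTIME-complete. For any fixed bound of at least three on the arity, it is NEXPTIME-complete. Hardness holds under the same restrictions as in Theorem 15.*

**Proof.** With $L$ as before, construct the complete set of Theorem 9. Guess a substitution from each of its members into each member of $\mathcal B^L(P,E)$. This takes time exponential in a polynomial in $L$.

*The reduction.* Take parameters $a$ and $b$ with $d=ab\ge2$. The clause $C$ has a variable $x_e$ for each $e\in\{0,1\}^b$. Identify the $a$-tuples of these variables with the integers $0,\ldots,2^d-1$, written in $a$ blocks of $b$ bits with the least significant block first. The body atom of $C$ is $h(0)$ and its head is $h(2^d-1)$.

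Put $W=\{0,\ldots,2^d-2\}$. A function $g$ from $W$ to $d$-bit integers is a $d$-tuple of subsets of $W$, and we write $g^{(i)}$ for its $i$th block. When $g(w)=w+1$, the lowest $d-1$ digits of $g$ are independent.

Obtain $\Psi$ by adding the following clauses to $\Phi$. Here $\bar z$ has $b$ components, and $\bar z-u$ denotes Boolean terms for subtracting the bit $u$ modulo $2^b$.

$$\begin{aligned}
Borrow_1(1)&\leftarrow\\
Borrow_{i+1}(u\wedge\neg z_1\wedge\cdots\wedge\neg z_b)&\leftarrow Borrow_i(u),Head_i(\bar z)\\
Pred_i(\bar z-u)\vee Go&\leftarrow Borrow_i(u),Head_i(\bar z)\\
Dig_{(i-1)b+k}(z_k)&\leftarrow Head_i(\bar z),Go\\
First(z)&\leftarrow Dig_1(z)\\
Last(z)&\leftarrow Dig_{d-1}(z)\\
Next(z,z')&\leftarrow Dig_j(z),Dig_{j+1}(z')\qquad(j<d-1).
\end{aligned}$$

Making only $Borrow_1(1)$ true gives a model. Given the atoms $Head_i(g^{(i)})$, the first three lines require either $Go$ or all the atoms $Pred_i((g-1)^{(i)})$.

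The clause $E$ has head $h(\alpha_1,\ldots,\alpha_a)$ and body atom $h(\beta,\ldots,\beta)$. Only the head tuple is coloured false. The boxes are $\{\bar\alpha\}$ and, for each $i$, the set of tuples whose $i$th entry is not $\alpha_i$. The links $\ell^\pm_i$ have the tables

$$\begin{aligned}
C_{\ell^+_i}&=\{(x_e,y_{Pred_i,e}):e\in\{0,1\}^b\},&E_{\ell^+_i}&=\{(\alpha_i,t),(\beta,f)\},\\
C_{\ell^-_i}&=\{(x_e,y_{Head_i,e}):e\in\{0,1\}^b\},&E_{\ell^-_i}&=\{(\alpha_i,t),(\beta,t),(\beta,f)\}.
\end{aligned}$$

The construction takes time polynomial in $a$, $2^b$ and the size of $\Phi$. We apply Lemma 13 with $r=d-1$.

*Coverage gives a tiling.* Put $g(w)=w+1$. Let $\Gamma$ have head $h(\bar X')$ and a body consisting of $Q_W$, $h(\bar X)$ and, for each $i$,

$$\ell^+_i(\xi,X_i,Y_{Pred_i((g-1)^{(i)})}),\qquad\ell^-_i(\xi,X'_i,Y_{Head_i(g^{(i)})}).$$

This definite clause subsumes $D$. In every plain countermodel of $C$ there is a $w$ with $h(w)$ true and $h(w+1)$ false. For this $w$, (3) extends to an assignment falsifying $\Gamma$. So $\Gamma$ is a generalisation.

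If $E$ is covered, apply Lemma 14(2) to an assignment falsifying $\Gamma$ in $E_0$. The tuple $\bar X'$ goes to $\bar\alpha$, while some $X_i$ goes to $\beta$. So in the resulting model every $Head_i(g^{(i)})$ is true and some $Pred_i((g-1)^{(i)})$ is false. Hence $Go$ is true, the order facts follow, and there is a tiling.

*A tiling gives coverage.* Let $H$ be a definite generalisation. For $w\in W$, let $\theta_w$ falsify it in the plain countermodel of $C$ in which $h$ is false exactly at the integers greater than $w$. Then $\theta_w$ sends the head of $H$ to $h(g(w))$ for some $g(w)>w$.

Let $Head_i$ hold only of $g^{(i)}$, and give the $Borrow$ relations their least values. There are two cases.

- Some body atom of $H$ is sent to $h(g(w)-1)$ by every $\theta_w$. Then $g(w)=w+1$ throughout. Make $Go$ true and each $Pred_i$ empty. Lemma 13 completes this to a model of $\Psi$.
- There is no such body atom. Make $Go$ false, let $Pred_i$ hold only of $(g-1)^{(i)}$, and leave the other relations empty. This is again a model of $\Psi$.

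Let $\theta$ falsify $H$ in the plain countermodel of $D$ whose only false $h$-atom is its head. The $i$th head variable of $H$ has $\theta$-value $q_i$, so the head variables are distinct. Assign values in $E_0$ as follows.

- Variables with $\theta$-value $s$ go to $s$. Those with $\theta$-value $*$ are treated as in Lemma 14(3).
- The $i$th head variable goes to $\alpha_i$.
- A variable $X$ with $\theta(X)=p_i$ goes to $\alpha_i$ if some true atom $Pred_i(\bar z)$ satisfies $\theta_w(X)=x_{\bar z(w)}$ for all $w$.
- All other variables go to $\beta$.

The head of $H$ becomes false and the $r_\kappa$-atoms become true. In a positive link of position $i$, the second argument goes to $\alpha_i$ exactly when the third goes to $t$. In a negative link it goes to $\alpha_i$ only if it is the $i$th head variable, and then the third argument encodes the true atom $Head_i(g^{(i)})$. So all links are true.

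No body $h$-atom has the $i$th head variable as its $i$th argument. Otherwise $H$ would be true in the plain countermodel of $D$ where $h$ holds exactly when its $i$th argument is not $q_i$. Thus a body atom could be sent to $h(\bar\alpha)$ only by the third rule of the assignment, applied at every position. In the first case this is impossible because the $Pred_i$ are empty. In the second it would give a body atom sent to $h(g(w)-1)$ by every $\theta_w$. Hence $H$ is false in $E_0$, and $H\models E$ by Lemma 14(1).

*The parameters.* Here $K=2^{2^{ab-1}}$. Taking $b=1$ and $a$ polynomial gives 2NEXPTIME-hardness. Taking $a=1$ and $b$ a sufficiently large multiple of the logarithm of the input length gives NEXPTIME-hardness with arity three. □

## 7 Conclusion

The connection between inverse resolution and least generalisation survives the removal of the single-use restriction, once the inverse derivations are allowed to branch. For function-free clauses the cost of branching is now known closely. Two short definite examples can have only triply exponential least generalisations, and the bounds of Theorem 11 differ by a factor of four in their logarithms. Requiring definite hypotheses saves one exponential and loses uniqueness.

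No change of representation removes the computational cost. By Theorem 15 and the nondeterministic time hierarchy theorem, coverage cannot in general be decided from the examples in doubly exponential time. This remains so if the generalisation is stored with the help of invented predicates.

Two limits of these results should be noted. Our reductions use ternary auxiliary predicates, so they do not settle the complexity of coverage for binary vocabularies. With function symbols, Theorem 6 describes all generalisations but does not assert that a finite least one exists.

## A Definitions from logic

A *clause* is a finite set of literals, read as their universally quantified disjunction. Its *head* consists of the atoms occurring positively and its *body* of those occurring negatively. It is *definite* if its head has exactly one atom. A *logic program* is a finite set of definite clauses. It is *weakly generative* if each head variable of a clause occurs in its body, and *strongly generative* if each variable of a clause occurs in at least two of its literals. *Function-free* expressions may contain constants but no function symbols of positive arity.

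An assignment *falsifies* a clause in a structure if it makes every body atom true and every head atom false. The clause $H$ *subsumes* $S$ if $H\theta\subseteq S$ for some substitution $\theta$.

Plotkin's lgg [13] of a non-empty finite set of clauses is a clause $G$ such that $H$ subsumes $G$ exactly when $H$ subsumes every member of the set. Each literal of $G$ arises from a choice of one literal in each member, and each term of $G$ from a choice of one term in each member. A constant occurs in $G$ only if it occurs in every member.

The class $k$NEXPTIME consists of the problems solvable in nondeterministic time bounded by a tower of $k$ exponentials applied to a polynomial.
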